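\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\TT}{\mathbb T}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\Po}{\mathcal P}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Dynamical systems gradient method in nearly linear time\\
for a class of nonperiodic band-limited\\ deconvolution problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
For periodic deconvolution, the gradient version of the Dynamical Systems
Method (DSM) can be evaluated by the fast Fourier transform. We remove
periodicity for a class of blurs whose transfer functions may vanish on open
sets. Let $T$ be a $d$-level Toeplitz matrix of order $N=n^d$ with symbol
$mb$, $0\le m,b\le1$, where $b$ is an $A_\infty$ weight uniformly in each
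variable. The factor $m$ may be any radially nonincreasing function or, if
$d=2$, the indicator of any fixed domain with real-analytic boundary. We prove
that systems with matrix $T+\alpha I$ can be solved to accuracy $\varepsilon$
in $N$ times a polynomial in $\log(N/(\alpha\varepsilon))$ arithmetic
operations. For these blurs the DSM solution stopped by the discrepancy
principle is then computable in nearly linear time, with polylogarithmic
dependence on the noise level. The powers of the logarithms are large, and the
results are asymptotic.
\end{abstract}

\section{Introduction}

Let $Au=f$ be a solvable linear equation with minimal-norm solution $y$, and
let $\|f_\delta-f\|\le\delta$. The gradient version of the Dynamical Systems
Method (DSM) follows the trajectory
\begin{equation}\label{dsm}
\dot u_\delta=-A^*(Au_\delta-f_\delta),\qquad u_\delta(0)=0,
\end{equation}
up to the time $t_\delta$ at which
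\begin{equation}\label{dp}
\|Au_\delta(t_\delta)-f_\delta\|=C\delta,\qquad 1<C<2.
\end{equation}
Hoang and Ramm \cite{HR} proved that $u_\delta(t_\delta)\to y$ as
$\delta\to0$. Time stepping is slow, since $t_\delta$ may be almost as large
as $\delta^{-2}$. They avoid it by diagonalizing $A$, which the fast Fourier
transform (FFT) does when a periodic image is blurred by a convolution. They
close by suggesting preconditioning.

An image is usually observed only on a cube $Q$ of $N=n^d$ pixels, and the
scene is not periodic; see, e.g., \cite{AF}. Then $T=AA^*$ is a multilevel
Toeplitz matrix whose symbol $a$ is the squared modulus of the transfer
function. For an optical instrument, $a$ vanishes outside a band, typically a
disc. We ask whether $u_\delta(t_\delta)$ can still be found at the cost of a
polylogarithmic number of FFTs.

The question reduces to solving systems with $T+\alpha I$ for very small
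$\alpha$. The standard bound for conjugate gradients is of order
$\alpha^{-1/2}$ iterations. Circulant preconditioners are widely used
\cite{HNP}, but for $d\ge2$ the classical matrix algebras fail in general to
give spectral equivalence \cite{NSV}. The optimal multigrid methods of
\cite{ADS} concern polynomial symbols. The direct method of \cite{WK} needs
$O(N^{5/2})$ operations for $d=2$.

The closest earlier work treats the indicator of a band. For $d=1$ there are
nearly linear algorithms \cite{MH1,KZ}, because only logarithmically many
eigenvalues of $T$ are close neither to $0$ nor to $1$. In dimension $d$ the
number of such eigenvalues is about $N^{1-1/d}$ (cf.\ \cite{IM}). The
corresponding planar algorithm \cite{MH2}, stated for sampled data, costs
$O(N^2\log^2N)$. We know of no earlier bound that is nearly linear in $N$ and
polylogarithmic in $1/\alpha$, even for a disc.

We obtain such a bound for the symbols called admissible in Section~2
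(Theorem~\ref{main}), and deduce one for $u_\delta(t_\delta)$
(Theorem~\ref{dsmthm}). Admissible symbols include all radially nonincreasing
ones in every dimension, with constants independent of the profile. For $d=2$
they include the indicators of domains with real-analytic boundary, with no
symmetry or convexity. In both cases one may compose with a further blur of
fixed finite support.

The difficulty is to localize a vector. In the energy norm of $T+\alpha I$, its
Fourier transform can be $\alpha^{-1/2}$ times larger outside the band than
inside, and an ordinary window leaks this energy into the band. We use windows
made of complex frequency shifts which point in a direction where the symbol
increases. In the plane we let the shift depend holomorphically on the other
variable, so that it follows the edge of the band while the support moves
only one way.

Several ingredients are known. That monotone weights tolerate one-sided
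operators is familiar from the theory of one-sided weights \cite{Saw}. Local
Fourier systems refined dyadically toward the boundary are used in \cite{IM}
to count eigenvalues, and windowed Fourier preconditioners appear in \cite{BS}.
The passage from a stable splitting to a preconditioner is the additive
Schwarz argument \cite{Xu}. The proofs below do not assume results from these
papers.

\section{Results}

Let $\TT=\mathbb R/2\pi\ZZ$, with normalized measure. Let $n\ge2$,
$Q=\{1,\dots,n\}^d$ and $N=n^d$. Vectors in $\CC^Q$ are extended by zero. For
$u\in\ell^2(\ZZ^d)$ and a weight $w$ put
$$
\hat u(\theta)=\sum_xu_xe^{ix\cdot\theta},\qquad
\|u\|_w^2=\int_{\TT^d}|\hat u|^2w .
$$
If $\varphi$ is a function of $\theta$, then $\varphi u$ is the sequence with
transform $\varphi\hat u$. The Toeplitz matrix $T=T_n(a)$ has entries
$\int a(\theta)e^{-i(x-x')\cdot\theta}$, $x,x'\in Q$, so that
$\langle Tu,u\rangle=\|u\|_a^2$.

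We call $a$ {\it admissible} if $a=mb$, with measurable
$m,b:\TT^d\to[0,1]$ as follows. As a function of any one variable, the others
being fixed, $b$ satisfies the $A_\infty$ condition in the form of \cite{Hr}:
\begin{equation}\label{ainf}
\frac1{|I|}\int_Ib\le K\exp\Big(\frac1{|I|}\int_I\log b\Big)
\quad\text{for all bounded intervals }I\subset\mathbb R .
\end{equation}
The case $b=1$ is already the one of main interest. The factor $m$ satisfies
one of two conditions.
\begin{itemize}
\item[(A)] For each $i$, the circle is divided into at most $q$ open arcs on
each of which $m$ is monotone in $\theta_i$. The arcs and the directions of
monotonicity do not depend on the other variables.
\item[(B)] $d=2$ and $m(\theta)=F(\dist(\theta,\TT^2\setminus\Omega))$. Here
$\Omega$ has a $C^2$ boundary, which is a finite union of arcs on which neither
component of the normal changes sign. The function $F$ is nondecreasing and is
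constant on $[r,\infty)$, where $r>0$ is smaller than the radius of a tubular
neighborhood of $\partial\Omega$.
\end{itemize}
Condition (B) allows $m=1_\Omega$. The assumption on $\Omega$ holds if its
boundary is real-analytic, or if it is convex with $C^2$ boundary.

The letter $c$ denotes varying positive constants which depend only on $d$, $K$
and $q$ in case (A), and only on $K$, $\Omega$ and $r$ in case (B). Fix
$0<\alpha\le1/2$ and put
$$
w=a+\alpha,\qquad W=T+\alpha I.
$$
Let $L$ be the least power of two with $L\ge c_0\log(n/\alpha)$, and set
$$
P=L^{10},\qquad S=L^4.
$$
A quantity is {\it negligible} if it is at most $(nL/\alpha)^c\,2^{-L}$.
Multiplication by powers of $n$, $L$ or $1/\alpha$ preserves this property. In
particular, for negligible errors we need not distinguish $\|\cdot\|$ from
$\|\cdot\|_w$. The constant $c_0$ is chosen last. It is so large that $L$
exceeds the constants below, $L\ge\max\{\log(2/\alpha),2\log_2n\}$, and each of
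the finitely many negligible bounds that occur is at most $1/2$.

We shall use the generalized Jackson kernel $J_M$, which is the multiple of
$$
\Big(\frac{\sin(M\theta/2)}{M\sin(\theta/2)}\Big)^{2L}
$$
with mean one. The displayed function is a nonnegative trigonometric polynomial
of degree less than $LM$ which equals $1$ at the origin. Its mean is therefore
at least $1/(2LM)$, and
\begin{equation}\label{jack}
J_M(\theta)\le2LM\,4^{-L},\qquad 2\pi/M\le|\theta|\le\pi .
\end{equation}

\subsection{Cutting off in one variable}

Let $d=1$, and let $b$ satisfy \eqref{ainf} and not vanish almost everywhere.
Denote by $b_\eta(\theta)$ the mean of $b$ over $[\theta-\eta,\theta+\eta]$,
and by $\Po_\eta$ convolution on $\mathbb R$ with the Poisson kernel
$\eta/(\pi(\theta^2+\eta^2))$. We need two inequalities:
\begin{equation}\label{pois}
b_\eta(\theta)\le c\Big(1+\frac{|\sigma|}\eta\Big)^c
\exp\big(\Po_\eta\log b\,(\theta+\sigma)\big),\qquad
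\Po_\eta(b/b_\eta)\le c .
\end{equation}

Let $I'\subset I$ be intervals with $|I'|=|I|/2$. Jensen's inequality on $I'$
and on $I\setminus I'$, together with \eqref{ainf}, shows that the mean of $b$
over $I$ is at most $2K^2$ times its mean over $I'$. By iteration,
$$
b_\eta(\theta)\le c(1+|\sigma|/\eta)^cb_\eta(\theta+\sigma),\qquad
\log b_t\ge\log b_\eta-c-c|\log(t/\eta)| .
$$
The Poisson kernel is a mixture of the uniform densities on $[-t,t]$, with
mixing density $4\eta t^2/(\pi(t^2+\eta^2)^2)$. Applying \eqref{ainf} to each
of them gives $\Po_\eta\log b\ge\log b_\eta-c$. This proves the first
inequality in \eqref{pois}. On an interval of length $\eta$, the function
$b_\eta$ is at least half the mean of $b$ over that interval. So $b/b_\eta$ has
mean at most $2$ on every such interval, which proves the second inequality.

Let a set $Z$ of $q$ points divide $\TT$ into open arcs $I_1,\dots,I_q$, and put
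$$
\mathcal Z=\{\zeta\in\CC:\ |\zeta|\le1,\ \im\zeta\ge L^{-2}\}.
$$

\begin{thm}\label{cut}
For each integer $1\le\lambda\le n$ there are operators $Y_\lambda(\zeta)$ on
$\ell^2(\{1,2,\dots\})$, $\zeta\in\mathcal Z^q$, whose entries are entire
functions of $\zeta$, with the following properties.
\begin{itemize}
\item[(i)] $\|Y_\lambda\|\le c$, the entries of $Y_\lambda$ vanish outside
$[1,P\lambda]^2$, and $(Y_\lambda u)_x=u_x$ for $x\le\lambda$.
\item[(ii)] Let $a=mb$, where $0\le m,b\le1$ and $b$ satisfies \eqref{ainf}.
Suppose that for each $k$ one of the following holds: $m$ is constant on $I_k$;
$m$ is nondecreasing on $I_k$ and $\arg\zeta_k\le c_1/L$; or $m$ is
nonincreasing on $I_k$ and $\arg\zeta_k\ge\pi-c_1/L$. Then
$$
\|Y_\lambda(\zeta)u\|_w\le L^c\|u\|_w ,
$$
where $c$ may also depend on $c_1$.
\end{itemize}
\end{thm}

\begin{proof}
The operator is built from a window, a partition of the circle and a filter
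that removes the points of $Z$.

{\it The window.} Let $s_0,\dots,s_L$ be the extremal points of the Chebyshev
polynomial of degree $L$ for the interval $[L^{-2},1]$. Let $\gamma_j$ be the
Lagrange weights such that $\sum_j\gamma_jp(s_j)=p(0)$ whenever $\deg p\le L$.
Their signs alternate, so $\sum|\gamma_j|$ is the modulus of that Chebyshev
polynomial at $0$. Hence
$$
\sum_j|\gamma_j|\le\Big(\frac{1+1/L}{1-1/L}\Big)^L\le9 .
$$
Put $\ell=L^4\lambda$ and
$$
\kappa_k(x)=\sum_j\gamma_j\exp(is_j\zeta_kx/\ell).
$$
Then $|\kappa_k|\le9$ for $x\ge0$. By Taylor's formula, $\kappa_k-1$ is
negligible on $[0,\ell]$. Since $s_j\im\zeta_k\ge L^{-4}$, we have
$|\kappa_k(x)|\le9e^{-L}$ for $x\ge L^9\lambda$. Let $X_k$ be multiplication
by $\kappa_k(x)$. Then
\begin{equation}\label{shift}
\widehat{X_ku}(\theta)=\sum_j\gamma_j\,\hat u(\theta+s_j\zeta_k/\ell).
\end{equation}

{\it The partition.} Put $\omega=1/(4L\lambda)$ and
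$\varphi_k=J_{L^2\lambda}*1_{I_k}$. These polynomials are nonnegative, have sum
$1$ and have degree less than $L^3\lambda$. By \eqref{jack}, $\varphi_k$ is
negligible at distance at least $\omega$ from $I_k$.

{\it The filter.} Put
$$
R(z)=\Big(\frac{1-z}{1-(1-1/L)z}\Big)^L,\qquad
\rho(\theta)=\prod_{\vartheta\in Z}R\big(e^{i\lambda(\theta-\vartheta)}\big).
$$
On the unit circle $|R|\le(1-1/(2L))^{-L}\le2$, and $|R|\le4^{-L}$ where
$|1-z|\le1/(4L)$. So $|\rho|\le c$, and $\rho$ is negligible within distance
$\omega$ of $Z$. Moreover, $\rho$ is a power series in $e^{i\lambda\theta}$
with constant term $1$. Since $|R|\le4^L$ for $|z|\le1+1/(2L)$, Cauchy's
estimates show that the terms of $\rho$ with frequency above $L^3\lambda$ have
a negligible sum.

Define an operator with values in $\ell^2(\ZZ)$ by
$$
\widetilde Yu=\rho\sum_k\varphi_kX_ku
=\rho u-\rho\sum_k\varphi_k(I-X_k)u .
$$
Its norm is at most $c$. By the first expression, up to an operator of
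negligible norm, $\widetilde Yu$ vanishes for $x>P\lambda$ and depends only on
the $u_x$ with $x\le P\lambda$. In the second expression, $\rho u$ coincides
with $u$ for all $x\le\lambda$. The remaining term is negligible for all
$x\le\ell-L^3\lambda$, and so for all $x\le\lambda$. Let $\Pi_I$ be the
coordinate projection onto $I$. Then
$$
Y_\lambda=\Pi_{[1,\lambda]}+\Pi_{(\lambda,P\lambda]}\,\widetilde Y\,
\Pi_{[1,P\lambda]}
$$
differs negligibly from $\widetilde Y$, has entire entries, and satisfies (i).

We turn to (ii). By (i) it is enough to estimate $\|\widetilde Yu\|_a$, and we
may suppose that $b$ does not vanish almost everywhere. The bounded multiplier
$\rho\varphi_k$ is negligible outside
$I_k'=\{\theta\in I_k:\dist(\theta,Z)>\omega\}$. In view of \eqref{shift}, it
remains to show that
\begin{equation}\label{key}
\int_{I_k'}|\hat u(\theta+\sigma+i\eta)|^2a(\theta)\,d\theta\le L^c\|u\|_w^2,
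\qquad \sigma+i\eta=s_j\zeta_k/\ell .
\end{equation}

Put $w_1=(m+\alpha)b\le w$. The function $\hat u$ belongs to the Hardy space,
so $\log|\hat u(\cdot+i\eta)|\le\Po_\eta\log|\hat u|$. Jensen's inequality
gives the classical Szeg\H o-type bound
\begin{equation}\label{szego}
|\hat u(\theta+\sigma+i\eta)|^2\exp\big(\Po_\eta\log w_1(\theta+\sigma)\big)
\le\Po_\eta(|\hat u|^2w_1)(\theta+\sigma).
\end{equation}
Fix $\theta\in I_k'$ and consider the Poisson measure of the point
$\theta+\sigma+i\eta$. Its mass outside $[\theta-\omega,\theta+\omega]$ is at
most $c/(\ell\omega)\le c/L$. Its mass on $(-\infty,\theta)$ equals
$\pi^{-1}\arg\zeta_k$. In each of the three cases of (ii), therefore, the set
$\{m<m(\theta)\}$ has mass at most $c/L$. The oscillation of $\log(m+\alpha)$
is at most $\log(2/\alpha)\le L$. Consequently
$$
\Po_\eta\log(m+\alpha)\,(\theta+\sigma)\ge\log(m(\theta)+\alpha)-c .
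$$
Combine this with \eqref{szego}, the first inequality in \eqref{pois}, and
$|\sigma|\le L^2\eta$. We obtain
$$
|\hat u(\theta+\sigma+i\eta)|^2a(\theta)\le
L^c\,\frac{b(\theta)}{b_\eta(\theta)}\,\Po_\eta(|\hat u|^2w_1)(\theta+\sigma).
$$
Integrate the right side over $\TT$ and move $\Po_\eta$ to the factor
$b/b_\eta$. The second inequality in \eqref{pois} then yields \eqref{key}.
\end{proof}

\subsection{A stable splitting}

For each power of two $1\le\lambda\le n/2$, take the integer interval
$$
[\lambda,\ \min\{L^{11}\lambda,\ n+1-\lambda\}]
$$
and its image under $x\mapsto n+1-x$. We assign the {\it scale} $\lambda$ to
both. Let $\mathcal I$ be the resulting family. It has at most $L$ members.

\begin{thm}\label{split}
Let $a$ be admissible and $n\ge L^{25}$. Every $u\in\CC^Q$ can be written as
$u=\sum_{\beta\in\mathcal I^d}u_\beta$, where $u_\beta$ is supported in the
product of the intervals of $\beta$ and $\|u_\beta\|_w\le L^c\|u\|_w$.
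\end{thm}

\begin{proof}
Translations in $x$ preserve $\|\cdot\|_w$. Reflecting $x_i$ amounts to
reflecting $\theta_i$, which preserves admissibility. So a cutoff constructed at
the face $x_i=1$ has a counterpart at the face $x_i=n$. By the distance to these
faces we mean $x_i$ and $n+1-x_i$. It suffices to find at most $L^c$ pieces with
the stated properties, since pieces with the same $\beta$ can be added.

{\it Case (A).} Fix a variable. Take $\zeta_k=e^{i/L}$ on the arcs where $m$ is
nondecreasing, and $\zeta_k=-e^{-i/L}$ on the others. Let $Y_\lambda$ act in this
variable, and let $Y'_\lambda$ be its counterpart at the opposite face. By
Theorem~\ref{cut} and Fubini's theorem, both have norm at most $L^c$ with
respect to $\|\cdot\|_w$.

Let $\lambda_*$ be the largest power of two with $P\lambda_*\le n/2$. For powers
of two $\lambda_0,\lambda_0'\le\lambda_*$ we have, with sums over powers of two,
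\begin{equation}\label{tele}
\begin{split}
u={}&Y_{\lambda_0}u+\sum_{\lambda_0\le\lambda<\lambda_*}(Y_{2\lambda}-Y_\lambda)u
+Y'_{\lambda'_0}u+\sum_{\lambda'_0\le\lambda<\lambda_*}(Y'_{2\lambda}-Y'_\lambda)u\\
&+(u-Y_{\lambda_*}u-Y'_{\lambda_*}u).
\end{split}
\end{equation}
A term of either sum is supported at distances in $(\lambda,2P\lambda]$ from its
face. The last term is supported at distance greater than $\lambda_*>n/(4P)$
from both faces. With $\lambda_0=\lambda_0'=1$, the other two terms are
supported at distances in $[1,P]$. Thus each term is supported, in the chosen
variable, in a member of $\mathcal I$. The support in the other variables is not
enlarged. Applying \eqref{tele} in each variable in turn proves the theorem in
case (A).

{\it Case (B), step 1: the pattern of monotonicity.} We claim that the
$\theta_1$-circle can be divided into finitely many open arcs $I_k$, each with
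two disjoint closed sets $\Gamma_k^\pm\subset\TT$, such that on $I_k$ the
function $m(\cdot,\theta_2)$ is nondecreasing for $\theta_2\in\Gamma_k^+$,
nonincreasing for $\theta_2\in\Gamma_k^-$, and constant otherwise. These sets
will depend only on $\Omega$ and $r$.

Let $\varrho$ be the signed distance to $\partial\Omega$, positive in $\Omega$.
Off the compact collar $V=\{0\le\varrho\le r\}$ the function $m$ is locally
constant. Near $V$, the gradient of $\varrho$ is the inner normal at the nearest
boundary point. Fix $\vartheta\in\TT$, and let $p\in V$ lie on the line
$\theta_1=\vartheta$. If $\partial_1\varrho(p)\ne0$, assign its sign to $p$.
Otherwise the normal through $p$ runs along this line. Points near $p$ with
$\theta_1>\vartheta$ then project onto one side of the foot of that normal.
There the first component of the normal is locally nonnegative or locally
nonpositive. Assign the corresponding sign to $p$, choosing $+$ if both hold.

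In either case $\partial_1\varrho$ has the assigned sign, in the weak sense, at
all points near $p$ with $\theta_1>\vartheta$. The assigned sign is locally
constant on $V\cap\{\theta_1=\vartheta\}$, so it divides this set into two
disjoint compact parts. Take for $\Gamma^\pm$ small disjoint closed
neighborhoods of these parts in the line. By compactness, the claim holds on a
sufficiently short arc $(\vartheta,\vartheta+\epsilon)$. The same argument
applies to the left of $\vartheta$, and compactness of $\TT$ proves the claim.

{\it Step 2: holomorphic shifts.} For each $k$ fix a smooth function
$g:\TT\to[0,\pi]$ which equals $0$ on $\Gamma_k^+$ and $\pi$ on $\Gamma_k^-$.
Write $g=\sum_jg_je^{ij\theta}$ and put
$$
G(z)=i\Big(g_0+2\sum_{j=1}^L(1-j/L)g_jz^j\Big).
$$
On the unit circle $\im G$ is a Fej\'er mean of $g$. It lies in $[0,\pi]$ and
differs from $g$ by at most $c/L$, because $\sum|j||g_j|<\infty$. For
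$|z|\le1+L^{-2}$ we have $|G|,|G'|\le c_2$, and hence
$-c_2L^{-2}\le\im G\le\pi+c_2L^{-2}$. It follows that
$$
\zeta_k(z)=\exp\big((1-2/L)G(z)+i\pi/L-c_2\big)
$$
maps this disc into $\mathcal Z$. Also, $\arg\zeta_k(e^{i\theta_2})$ is at most
$c/L$ on $\Gamma_k^+$ and at least $\pi-c/L$ on $\Gamma_k^-$.

Let $u$ be supported in the half-plane $x_1\ge1$. Take its Fourier transform in
$x_2$ and, for each $\theta_2$, apply $Y_\lambda(\zeta(e^{i\theta_2}))$ in
$x_1$. By Theorem~\ref{cut}(ii) and Fubini's theorem, this operation has norm
at most $L^c$ with respect to $\|\cdot\|_w$. By Theorem~\ref{cut}(i) and
Cauchy's estimates,
$$
Y_\lambda(\zeta(z))=\sum_{j\ge0}Y_{\lambda,j}z^j,\qquad
\|Y_{\lambda,j}\|\le c(1+L^{-2})^{-j}.
$$
Discard the terms with $j>S$. The error is negligible, and the rows
$x_1\le\lambda$ are unchanged because they do not depend on $z$.

Multiplication by $e^{ij\theta_2}$ shifts $x_2$ by $j$. We thus have a cutoff
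with weighted norm at most $L^c$ and with the support properties of
Theorem~\ref{cut}(i) in $x_1$. It spreads the support in $x_2$ by at most $S$,
and only in the positive direction. By symmetry such cutoffs exist at all four
sides of $Q$, and the direction of spreading can be chosen freely.

{\it Step 3: making room for the spreading.} Put $\mu=2S$ and $\mu_1=P\mu$. At
each corner of $Q$, apply to $u$ successively the cutoffs with $\lambda=\mu_1$
for the two adjacent sides, both spreading away from the corner. The result
equals $u$ on the corner square of side $\mu_1$. It is supported in the corner
square of side $P\mu_1+S\le n/4$. After subtracting these four pieces from $u$,
we are left with $v\in\CC^Q$ which vanishes on the four corner squares of side
$\mu_1$.

For each side, apply to $v$ a cutoff with $\lambda=\mu$. It uses only the values
of $v$ within distance $P\mu=\mu_1$ of that side. The result is therefore
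supported at distance greater than $\mu_1-S\ge\mu$ from the two adjacent sides.
It equals $v$ within distance $\mu$ of its own side and vanishes beyond distance
$\mu_1$. After subtracting these four pieces from $v$, the remainder vanishes
within distance $\mu$ of all sides.

We have written $u$ as a sum of nine vectors in $\CC^Q$ of weighted norm at most
$L^c\|u\|_w$. Each has a zero margin of width $\mu$ along at least one vertical
side and at least one horizontal side.

{\it Step 4: the splitting.} Take one of the nine vectors and fix one margin of
each kind. Apply \eqref{tele} in $x_1$, spreading toward the horizontal margin.
Start at scale $\mu$ on the side of the vertical margin, and at scale $1$ on the
other side. All terms stay in $Q$. The first term on the side of the vertical
margin is supported at distances in $(\mu,P\mu]$.

Next apply \eqref{tele} in $x_2$ to every term, with $\lambda_0=\lambda_0'=1$,
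spreading toward the vertical margin. Since $S=\mu/2$, this at most halves the
lower bound for the distance to that vertical side. It increases the upper bound
for the distance to the other vertical side by at most $S\le P$. As
$L^{11}\ge8P$, every resulting piece is supported in a product of two members of
$\mathcal I$.
\end{proof}

\subsection{The preconditioner}

If $n<L^{25}$, we take $B=W^{-1}$, which costs $L^c$ operations. Suppose that
$n\ge L^{25}$. To each $I\in\mathcal I$, of scale $\lambda$, we attach blocks of
vectors in $\CC^n$.

If $\lambda<L^2$, there is one block, consisting of the coordinate vectors
indexed by $I$. In this case we put $D=1$ and $\phi_0=\Phi_0=1$. If
$\lambda\ge L^2$, put $D=\lambda/L^2$, $\Delta=\pi/(4D)$, and for $0\le k<8D$
let
$$
\phi_k=J_{16D}*1_{[(k-1/2)\Delta,\,(k+1/2)\Delta]},\qquad
\Phi_k=J_{16D}*1_{[(k-3/2)\Delta,\,(k+3/2)\Delta]} .
$$
These polynomials have degree at most $\lambda/4$ and values in $[0,1]$, and
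$\sum_k\phi_k=1$. The $k$-th block consists of the vectors with transforms
$$
e^{ip\theta}\Phi_k(\theta),\qquad p\in D\ZZ,\quad\dist(p,I)\le\lambda/4 .
$$
They are supported in $[1,n]$. Every block has at most $2L^{13}$ vectors.

In dimension $d$ take all tensor products of $d$ such blocks, indexed by
$\nu=(\beta,k)$ with $\beta\in\mathcal I^d$ and $k=(k_1,\dots,k_d)$. Let $G_\nu$
be the matrix whose columns are the vectors of the block. Define
\begin{equation}\label{B}
H_\nu=G_\nu^*WG_\nu+\alpha N^{-2}I,\qquad B=\sum_\nu G_\nu H_\nu^{-1}G_\nu^* .
\end{equation}
We count arithmetic operations and evaluations of elementary functions. The
$(2n-1)^d$ numbers that determine $T$ are given.

\begin{thm}\label{main}
Let $a$ be admissible and $0<\alpha\le1/2$. The spectrum of $BW$ lies in
$[L^{-c},L^c]$, and $B$ can be set up and applied in $NL^c$ operations. For
$g\in\CC^Q$ and $0<\varepsilon\le1/2$, a vector $\tilde u$ with
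$$
\|\tilde u-W^{-1}g\|_w\le\varepsilon\|W^{-1}g\|_w
$$
can be computed in at most $cN\log^c(N/\alpha)\log(1/\varepsilon)$ operations.
\end{thm}

\begin{proof}
We may assume that $n\ge L^{25}$.

{\it Upper bound.} By \eqref{jack}, $\Phi_k$ is negligible at distance at least
$2\Delta$ from $k\Delta$. So each block $\nu$ has a box of frequencies outside
which $|\widehat{G_\nu\xi}|$ is a negligible multiple of $\|\xi\|$. (For
$\lambda<L^2$ the corresponding side of the box is all of $\TT$.) A point of
$\TT^d$ lies in at most $(5L)^d$ boxes. Apply the Cauchy--Schwarz inequality
pointwise, and absorb the negligible tails in the term $\alpha N^{-2}I$. This
gives
$$
\Big\|\sum_\nu G_\nu\xi_\nu\Big\|_w^2\le
cL^d\sum_\nu\langle H_\nu\xi_\nu,\xi_\nu\rangle
$$
for all $\xi_\nu$, which is equivalent to $\|W^{1/2}BW^{1/2}\|\le cL^d$.

{\it Lower bound.} First let $d=1$, let $u$ be supported in $I\in\mathcal I$,
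and put $v=\phi_ku$. Use the numbers $\xi_p=Dv_p$, $p\in D\ZZ$, as coefficients
in the $k$-th block. They vanish for the $p$ that do not occur in the block. For
$\lambda<L^2$ the resulting vector is $v$. For $\lambda\ge L^2$ its transform is
$$
\Phi_k(\theta)\sum_{p\in D\ZZ}Dv_pe^{ip\theta}
=\sum_{l=0}^{D-1}\Phi_k(\theta)\,\phi_k(\theta+8l\Delta)\,\hat u(\theta+8l\Delta).
$$
By \eqref{jack}, $\phi_k$ is negligible at distance at least $\Delta$ from
$k\Delta$, and $\Phi_k-1$ is negligible within that distance. So the term $l=0$
differs negligibly from $\hat v$, and the other terms are negligible, in both
cases relative to $\|u\|$.

Now let $d$ be arbitrary and $u\in\CC^Q$. Split $u$ by Theorem~\ref{split}, and
apply the tensor product of the last construction to each $u_\beta$. With
$v_\nu=\phi_{k_1}(\theta_1)\cdots\phi_{k_d}(\theta_d)u_\beta$ we have
$$
\sum_\nu v_\nu=u,\qquad
\sum_\nu\|v_\nu\|_w^2\le\sum_\beta\|u_\beta\|_w^2\le L^c\|u\|_w^2 .
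$$
We also obtain $\xi_\nu$ such that $\|\xi_\nu\|\le N\|v_\nu\|$ and
$\|G_\nu\xi_\nu-v_\nu\|$ is a negligible multiple of $\|u\|_w$. Hence
$$
\Big\|u-\sum_\nu G_\nu\xi_\nu\Big\|_w\le\frac12\|u\|_w,\qquad
\sum_\nu\langle H_\nu\xi_\nu,\xi_\nu\rangle\le L^c\|u\|_w^2 .
$$
By the Cauchy--Schwarz inequality,
$$
\frac12\|u\|_w^2\le\Big|\sum_\nu\langle G_\nu^*Wu,\xi_\nu\rangle\Big|
\le\langle BWu,Wu\rangle^{1/2}L^{c}\|u\|_w .
$$
So the spectrum of $BW$ is bounded below by $L^{-c}$.

{\it Cost.} Fix $\beta$. The tensor products $\Phi_k$ are translates of one
trigonometric polynomial over a uniform grid of at most $N$ points. For fixed
$p$, the numbers $\int\hat u\,e^{-ip\cdot\theta}\Phi_k$ for all $k$ are
therefore obtained by windowing $u$, folding it modulo the grid size, and taking
one FFT. For fixed $p,p'$, the numbers
$\int w\,e^{i(p'-p)\cdot\theta}\Phi_k^2$ for all $k$ are obtained in the same
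way from the entries of $W$. No other Fourier coefficients of $w$ occur, because
the columns of $G_\nu$ are supported in $Q$.

There are at most $L^c$ triples $(\beta,p,p')$. So all $H_\nu$ can be formed,
and all $G_\nu^*$ applied, in $NL^c$ operations. The adjoint computation gives
$\sum G_\nu\xi_\nu$ at the same cost. There are at most $NL^d$ matrices $H_\nu$,
each of order at most $L^c$, and we invert them directly.

Finally, apply Euler's method to the preconditioned dynamical system
$$
\dot u=-B(Wu-g),\qquad u(0)=0,
$$
with step $L^{-c}$, where $[L^{-c},L^c]$ contains the spectrum of $BW$. The
matrix $BW$ is selfadjoint with respect to $\|\cdot\|_w$, so each step
multiplies the error by at most $1-L^{-2c}$. A product with $W$ costs
$O(N\log N)$ operations.
\end{proof}

\begin{rem}
The cutoffs, the shifts $\zeta_k$ and the factorization $a=mb$ occur only in the
proof. Once $L$ is chosen, \eqref{B} uses nothing but $\alpha$ and the entries
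of $T$.
\end{rem}

\section{Computing $u_\delta(t_\delta)$}

Let $h$ be a point spread function on $\ZZ^d$ with $|\hat h|\le1$. We consider
two nonperiodic models.
\begin{itemize}
\item[(I)] {\it No boundary condition:} $A:\ell^2(\ZZ^d)\to\CC^Q$,
$Au=(h*u)|_Q$, and $a=|\hat h|^2$. Then $AA^*=T_n(a)$. The phase of $\hat h$ is
arbitrary.
\item[(II)] {\it Zero boundary condition:} $a=\hat h\ge0$ and $A=T_n(a)$.
\end{itemize}
In model (I) the solution is an infinite sequence, which we represent as $A^*v$
with $v\in\CC^Q$. Its values on any cube of side $O(n)$ are obtained from $v$
and $h$ by one FFT convolution.

\begin{thm}\label{dsmthm}
In model {\rm(I)} or {\rm(II)}, let $a$ be admissible and let the entries of
$T=T_n(a)$ be given. Suppose that $\|Ay-f_\delta\|\le\delta$, that
$\|f_\delta\|>C\delta>0$, and that a bound $E\ge\|y\|$ is known. Let
$0<\varepsilon\le1/2$. Then in at most
$$
cN\log^c\Big(2+\frac{NE}{\varepsilon\delta}\Big)
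$$
operations one can compute $\tilde u$ such that
$\|\tilde u-u_\delta(t_\delta)\|\le\varepsilon E$, where $u_\delta(t_\delta)$
is defined by \eqref{dsm} and \eqref{dp}. Here $c$ depends also on $C$.
\end{thm}

\begin{proof}
{\it Evaluation at a given time.} Let $p=1$ in model (I) and $p=2$ in model
(II). Put
$$
v(t)=t^{1/p}g(t^{1/p}T)f_\delta,\qquad g(x)=\frac{1-e^{-x^p}}x .
$$
Then $u_\delta(t)=A^*v(t)$ in (I) and $u_\delta(t)=v(t)$ in (II). In both
models the residual is $Tv(t)-f_\delta$.

As in \cite{SSV}, we approximate by a polynomial in one resolvent. We have
$g(t^{1/p}T)=\tilde g(\mathcal R)$, where
$$
\tilde g(s)=g(1/s-1),\qquad
\mathcal R=\alpha(T+\alpha I)^{-1},\qquad\alpha=t^{-1/p}.
$$
The function $\tilde g$ is analytic near $(0,1]$, and
$$
\tilde g(s)=\frac s{1-s}\big(1-e^{-(1/s-1)^p}\big).
$$
For $0<s\le1/4$, the exponential has modulus at most $e^{-1/(cs)}$ on the disc
of radius $s/10$ about $s$. Cauchy's estimates show that $\tilde g$ is smooth on
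$[0,1]$, with $|\tilde g^{(j)}|\le c^{j+1}(j!)^2$. Jackson's theorem, with $j$ a
small multiple of $\sqrt k$, then shows that the Chebyshev interpolant of
degree $k$ has error at most $ce^{-\sqrt k/c}$. So $k=O(\log^2(1/\epsilon))$
gives accuracy $\epsilon$. The interpolant is bounded on $[0,1]$, so its
coefficients are at most $c^k$.

Evaluate this polynomial at $\mathcal R$ by Horner's rule. Since
$\|\mathcal R\|\le1$, it suffices to compute each product $\mathcal Rz$ with
error at most $\epsilon c^{-k}\|z\|$, for a larger $c$. Theorem~\ref{main} does
this, because a relative error $\epsilon'$ in the norm $\|\cdot\|_w$ gives an
error at most $\epsilon'\|z\|$ in $\mathcal Rz$. If $\alpha>1/2$, the condition
number of $T+\alpha I$ is at most $3$ and no preconditioner is needed. Thus
$v(t)$ is computed with error $\epsilon\|f_\delta\|$ in
$cN\log^c(N(2+t)/\epsilon)$ operations.

{\it The stopping time.} The residual norm
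$\psi(t)=\|e^{-tAA^*}f_\delta\|$ is nonincreasing and convex
\cite[Section~3.1]{HR}. By the spectral theorem,
$$
|\dot\psi|\le\|f_\delta\|,\qquad\|\dot u_\delta\|\le\|f_\delta\|,\qquad
\psi(t)\le\delta+\frac E{\sqrt{2et}} .
$$
Put $t_*=E^2/((C-1)\delta)^2$. Then $\psi(t_*)\le C\delta-(C-1)\delta/2$, so
$t_\delta<t_*$. Convexity gives
\begin{equation}\label{slope}
|\psi(t)-C\delta|\ge\frac{(C-1)\delta}{2t_*}\,|t-t_\delta|,\qquad0\le t\le t_* .
\end{equation}

Let $\tau>0$ be small, and bisect $[0,t_*]$. At each midpoint $t$ compute
$v(t)$, and hence $\psi(t)$, with error at most $\tau\delta/4$. Stop if the
computed residual is within $\tau\delta/2$ of $C\delta$. Otherwise it shows
correctly on which side of $t_\delta$ the midpoint lies. The search ends, at the
latest, when the interval is shorter than $\tau\delta/(4\|f_\delta\|)$.

At the last point $|\psi(t)-C\delta|\le\tau\delta$. By \eqref{slope}, the
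approximation $\tilde u$ computed there satisfies
$$
\|\tilde u-u_\delta(t_\delta)\|\le\frac{\tau\delta}4+
\frac{2\tau t_*\|f_\delta\|}{C-1}.
$$
From $C\delta<\|f_\delta\|\le E+\delta$ we get $\delta\le cE$ and
$\|f_\delta\|\le cE$. So $\tau=\varepsilon\delta^2/(cE^2)$ gives the required
accuracy. The number of bisections is $O(\log(2+E/(\varepsilon\delta)))$, and
the bound on the cost follows.
\end{proof}

\section{Applications}

\subsection{Image restoration}

Suppose that on $[-\pi,\pi]^d$ the function $m$ is nonincreasing in each
$|\theta_i|$. Then (A) holds with the arcs $(-\pi,0)$ and $(0,\pi)$. For $b=1$
the constants in Theorem~\ref{main} depend on $d$ alone.

This covers ideal low-pass filters with a spherical band, and Gaussian transfer
functions. It also covers a circular aperture sampled at or above the Nyquist
rate, with or without long-exposure atmospheric turbulence:
$$
\hat h(\theta)=\frac2\pi\big(\arccos s-s\sqrt{1-s^2}\big)\,
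e^{-(\sigma|\theta|)^{5/3}},\qquad s=\min\{|\theta|/\theta_c,1\}.
$$
Theorem~\ref{dsmthm} applies to this blur in both models, uniformly in the
cutoff frequency $0<\theta_c\le\pi$ and in $\sigma\ge0$.

In model (I) one may convolve any of these blurs with an arbitrary kernel $h_1$
supported in a fixed box and normalized by $|\hat h_1|\le1$. Indeed, in each
variable $b=|\hat h_1|^2$ is a constant times a bounded number of factors
$|e^{i\theta}-z_j|$, where we may take $|z_j|\le1$. Such a factor is comparable
to $1-|z_j|+\dist(\theta,\arg z_j+2\pi\ZZ)$. Its supremum on any interval is
therefore at most an absolute constant times its geometric mean there.
Multiplying these inequalities gives \eqref{ainf}, with $K$ depending only on
the size of the box.

\subsection{Least squares approximation on a domain}

Let $\Omega\subset(-\pi,\pi)^d$ be a ball in any dimension, or a planar domain
as in (B). The regularized Fourier extension of $g\in L^2(\Omega)$ minimizes
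$$
\int_\Omega|\hat u-g|^2+\alpha\|u\|^2,\qquad u\in\CC^Q .
$$
The normal equations have the matrix $T_n(1_\Omega)+\alpha I$. Suppose that the
Fourier coefficients of $1_\Omega$ and $g1_\Omega$ which enter them are given.
Then Theorem~\ref{main} finds the minimizer to relative accuracy $\varepsilon$
in the energy norm in $cN\log^c(N/\alpha)\log(1/\varepsilon)$ operations. This
is the continuous counterpart of the sampled problem in \cite{MH2}.

\section{Concluding remarks}

For admissible blurs, giving up periodicity increases the cost of the DSM
gradient method with the discrepancy principle by at most a polylogarithmic
factor. This remains true when the transfer function vanishes on an open set or
decays arbitrarily fast, and no spectral decomposition is needed.

The results bound the number of operations. We have not optimized the powers of
$L$, and the values used here are far too large for an implementation. We give
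neither numerical experiments nor a rounding error analysis. The proofs do not
cover general smooth bands for $d\ge3$, or general planar bands with corners,
unless (A) holds. Nor do they cover the zero boundary condition when $\hat h$ is
not nonnegative.

\end{document}
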